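\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof and a Correction of the Regret Bound\\ for Hierarchical Experts Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the main regret bound of Guo, Wang and Zhu for $R$ layers of Upper Confidence Bound (UCB) experts, where all experts but one in each layer have a large exploration parameter. We first show that the statement, as printed, is false for random rewards. The threshold for ``large'' must depend on the confidence level, and uniformity in time depends on how unobserved rewards are indexed. We then give a short proof of the corrected statement, with the original leading coefficient. For deterministic rewards it gives the original statement in full. The proof treats random and deterministic rewards together, and rests on one property of the large-parameter experts: they only make choices that are nearly least visited.
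\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit problem, a learner repeatedly plays one of $K$ arms and receives a random reward. Its \emph{regret} is the reward lost by not always playing the best arm. Guo, Wang and Zhu \cite{gwz} introduced a hierarchical version. The learner chooses an expert, that expert chooses an expert in the next layer, and so on until an arm is reached.

Their main result \cite[Theorem 4]{gwz} concerns hierarchies in which everyone runs UCB, and each layer has one good expert while the others explore far too much. It bounds the regret by $(\Gamma+\varepsilon)\ln n+C$, with an explicit coefficient $\Gamma$ that does not involve the large parameters. Their argument has four stages. It analyzes the spacing of the plays of a single UCB on deterministic arms. It next treats idealized experts that always make the least visited choice, improving the estimate one arm at a time. It then removes the idealization, and finally passes to random rewards.

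We replace these stages by three short lemmas. The main idea is to let an over-exploring expert make any choice whose count is within a factor $\rho>1$ of the smallest count. On one concentration event, the real experts obey this rule in every round, so no approximation or deterministic reduction is needed. The spacing analysis disappears, and the arm-by-arm iteration is replaced by looking at a single arm: the best one that these experts play infinitely often.

We do not prove the printed statement for random rewards, because it is false in two respects.
\begin{itemize}
\item It lets the threshold on the large parameters depend on $\varepsilon$ but not on the failure probability $\delta$. We show that the threshold must depend on $\delta$, and need not depend on $\varepsilon$.
\item It bounds the realized regret for all $n$ at once. This is correct for the pseudo-regret, and for the realized regret when rewards are indexed by round. When they are indexed by play, as in \cite{gwz}, the bound holds for each $n$, but a bound for all $n$ at once needs a larger coefficient.
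\end{itemize}
The coefficient $\Gamma$ and the assumptions on the arms and layers are unchanged. The deterministic version \cite[Theorem 5]{gwz} needs no correction, and we prove it in full.

Section~\ref{sc:rel} discusses earlier work, and Section~\ref{sc:pre} fixes the model. Section~\ref{sc:lb} gives the example that forces the corrections. Section~\ref{sc:ub} contains the upper bound and its short proof, and can be read without Section~\ref{sc:lb}. Section~\ref{sc:con} concludes.

\section{Related Work}\label{sc:rel}

Lai and Robbins \cite{lai} established the logarithmic regret rate for stochastic bandits. The form of UCB used here is due to Auer, Cesa-Bianchi and Fischer \cite{auer}. Cowan and Katehakis \cite{ck} and Fan and Glynn \cite{fg} found the almost sure asymptotics of a single UCB by comparing indices along a sample path. Our estimates (U) and (L) in Section~\ref{sc:ub} are comparisons of this kind.

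UCT \cite{uct} runs UCB at every node of a tree. In their study of its variants, Coquelin and Munos \cite{cm} work on an event that controls the reward noise at every node and at all times. We use the same device. Their results do not cover the present model, in which a node has several parents that share its statistics.

The closest work is \cite{gwz}, and we know of no other argument for its bound. We keep three of its ideas: comparing a large-parameter UCB with the least-visited rule, using the increasing layer sizes in a pigeonhole argument, and the counting that produces $\mathcal S_i$ and $i^*$ below. We use none of its results. The second half of our counterexample is an instance of the Erd\H{o}s--R\'enyi law for windows of logarithmic length \cite{er}.

\section{Preliminaries}\label{sc:pre}

\subsection{Model Setting}

There are $K$ arms with means $\mu_1>\mu_2\ge\dots\ge\mu_K$ and gaps $\Delta_i=\mu_1-\mu_i$. The variables $X_{i,s}\in[0,1]$ are independent, and those of arm $i$ have a common law with mean $\mu_i$. Layer $0$ is the top strategy, layer $k\in\{1,\dots,R\}$ consists of experts $a^k_1,\dots,a^k_{L_k}$, and layer $R+1$ consists of the arms. Throughout, $R\ge1$ and
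\[
1<L_1<\dots<L_R<L_{R+1}:=K .
\]
Members of the layers are called \emph{nodes}, and the top strategy counts as an expert. The \emph{good} nodes are the top strategy $g_0$, the experts $g_k=a_1^k$, and arm $1$, written $g_{R+1}$. All other nodes are \emph{bad}.

Round $t$ follows a path with one node in each layer, from $g_0$ to an arm $I_t$. Its reward $X(t)$ is credited to every node on the path. Let $T_v(n)$ and $\hat\mu_v(n)$ be the number of visits and the average reward of node $v$ after $n$ rounds. Selections made \emph{at time $n$} are those of round $n+1$. An expert with parameter $\gamma$ that is reached at time $n$ selects a node $v$ of the next layer maximizing the \emph{index}
\[
\hat\mu_v(n)+\sqrt{\gamma\,\ell_n/T_v(n)},\qquad \ell_n=\tfrac12\ln(n+1).
\]
The square root is the \emph{bonus}. Unvisited nodes have infinite index, and ties may be broken by any rule that does not use unobserved rewards. As in \cite{gwz}, the clock is global and the experts of a layer share the statistics of the next layer. Expert $a_j^k$ has parameter $\alpha_j^k>2$, and the top strategy has parameter $\alpha_1^0=\beta>2$. We abbreviate $\alpha=\alpha_1^R$.

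The pseudo-regret, the expected regret and the realized regret are
\[
\bar R_n=\sum_{i=2}^K\Delta_iT_i(n),\qquad R_n^*=\mathbb E[\bar R_n],\qquad
\tilde R_n^*=\max_i\sum_{t=1}^nX_{i,t}-\sum_{t=1}^nX(t).
\]
Rewards are indexed \emph{by play} if $X(t)=X_{I_t,T_{I_t}(t)}$, and \emph{by round} if $X(t)=X_{I_t,t}$. This choice affects $\tilde R_n^*$, but not the law of the paths and observed rewards.

To define the coefficient, put $w_k=(L_k-1)\alpha_1^{k-1}$ for $1\le k\le R$. For $2\le i\le K$, with $\max\emptyset=0$, let
\[
\mathcal S_i=\Big\{1\le k\le R:\ \frac{w_k}{\Delta_i^2}\ge\max_{j<k}\frac{w_j}{\Delta_K^2}\Big\},\qquad W_i=\sum_{k\in\mathcal S_i}w_k .
\]
Let $i^*$ be the least $i\in\{2,\dots,K\}$ such that
\begin{equation}\label{eq:istar}
\sum_{l>i}\Big(\frac{\alpha}{\Delta_i^2}-\frac{\alpha}{\Delta_l^2}\Big)\le\frac{W_i}{\Delta_i^2},
\end{equation}
and set
\[
\Gamma=\begin{cases}
\displaystyle\frac{\alpha}{2\Delta_{i^*-1}^2}\sum_{l=i^*}^K\Delta_l+\sum_{l=2}^{i^*-1}\frac{\alpha}{2\Delta_l}&\text{if }i^*>2,\\[3ex]
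\displaystyle\frac{W_2\Delta_K}{2\Delta_2^2}+\sum_{l=2}^{K}\frac{\alpha}{2\Delta_l}&\text{if }i^*=2.
\end{cases}
\]
In this notation, Theorem 4 of \cite{gwz} asserts that each $\varepsilon>0$ has a threshold $M_\varepsilon$ with the following property. If all bad experts have parameters above $M_\varepsilon$, then for every $\delta>0$ there is a constant $C_{\varepsilon,\delta}$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:claim}
\tilde R_n^*\le(\Gamma+\varepsilon)\ln n+C_{\varepsilon,\delta}
\end{equation}
for all $n\ge1$.

\subsection{Basic Facts}

\begin{fact}[\textbf{Maximal Hoeffding--Azuma inequality} \cite{hoeffding,azuma,howard}]\label{fact:hoe}
Let $\xi_1,\xi_2,\dots$ be martingale differences, each lying in an interval of length $1$ determined by the past. Then for $s\ge1$ and $x\ge0$,
\[
\mathbb P\Big(\max_{r\le s}|\xi_1+\dots+\xi_r|\ge x\Big)\le2e^{-2x^2/s}.
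\]
\end{fact}

Let $Z_v(n)$ be the sum of $X(t)-\mu_{I_t}$ over the rounds $t\le n$ that visit $v$. For $c\ge1$, let $E_c$ be the event that
\begin{equation}\label{eq:noise}
|Z_v(n)|\le\sqrt{T_v(n)\ln\big(c\,T_v(n)\big)}\qquad\text{for all $v,n$ with }T_v(n)\ge1 .
\end{equation}
Each path is chosen before its reward is seen. The terms at successive visits to $v$, padded with zeros if the visits stop, therefore satisfy Fact~\ref{fact:hoe}. If there are $V$ nodes, a union bound gives
\begin{equation}\label{eq:prob}
\mathbb P(E_c)\ge1-V\sum_{s\ge1}2(cs)^{-2}\ge1-4V/c^2 .
\end{equation}

\begin{fact}[\textbf{Counting}]\label{fact:count}
A node $v$ is selected at most $x+1$ times while $T_v\le x$.
\end{fact}

This holds because every selection increases $T_v$ by one.

\section{Regret Lower Bound}\label{sc:lb}

We begin with the negative result, which determines what an upper bound can say.

\begin{theorem}\label{thm:lower}
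Let $R=1$, $L_1=2$ and $K=3$. Arm $1$ is Bernoulli$(1/2)$, and arms $2$ and $3$ always pay $0$. Let $\beta=16$ and $\alpha_1^1=400$, and break ties in favor of the lowest-numbered node. Then $i^*=2$ and $\Gamma=816$. For every value $\gamma=\alpha_2^1\ge400$ the following hold.
\begin{enumerate}
\item[(a)] There is $p>0$ such that $\mathbb P(\bar R_n\ge\gamma\ln n)\ge p$ for all large $n$. The same is true of $\tilde R_n^*$, under either indexing.
\item[(b)] If rewards are indexed by play, then $\limsup_n\tilde R_n^*/\ln n\ge819$ almost surely.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Take $\varepsilon=1$. By (a), every $\gamma>817$ violates \eqref{eq:claim} once $\delta<p$, so no threshold works for all $\delta$. The reason is that a lucky start can make the bad expert look as good as the good one forever. By (b), with indexing by play, no threshold at all makes \eqref{eq:claim} hold for all $n$ at once. Here the cause is the fluctuation of rewards that have not yet been observed.

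\section{Sub-linear Regret Upper Bound}\label{sc:ub}

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there is $M_\delta$, depending only on $\delta$, the means, the layer sizes and the parameters of the good experts, with the following property. If $\alpha_j^k>M_\delta$ for all $2\le j\le L_k$ and $1\le k\le R$, then for every $\varepsilon>0$ there is $C_{\varepsilon,\delta}$ such that, with probability at least $1-\delta$,
\[
\bar R_n\le(\Gamma+\varepsilon)\ln n+C_{\varepsilon,\delta}\qquad\text{for all }n\ge1 .
\]
For deterministic arms one threshold works for all $\delta$, and $R_n^*\le(\Gamma+\varepsilon)\ln n+C_\varepsilon$ for all $n\ge1$.
\end{theorem}

To prove this, fix $\rho>1$ such that
\begin{align}
\rho^2L_k&<L_{k+1}&&(1\le k\le R),\label{eq:r1}\\
\rho\,w_k/\Delta_i^2&<\max_{j<k}w_j/\Delta_K^2&&(2\le i\le K,\ k\notin\mathcal S_i),\label{eq:r2}\\
\frac{W_i}{\Delta_i^2}&<\sum_{l>i}\Big(\frac{\alpha}{\rho\Delta_i^2}-\frac{\alpha}{\Delta_l^2}\Big)&&(2\le i<i^*).\label{eq:r3}
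\end{align}
This is possible because these finitely many strict inequalities hold at $\rho=1$. Also fix $c\ge1$. Write $m_k(n)$ for the smallest count in layer $k$, write $B_k(n)$ for the total count of its bad nodes, and put $\hat\Delta_v(n)=\mu_1-\hat\mu_v(n)$.

\begin{definition}
A selection of a node $v$ in layer $k$ at time $n$ is \textbf{balanced} if $T_v(n)\le\rho\,m_k(n)$. A \textbf{balanced run} is any infinite sequence of paths and rewards in $[0,1]$ in which \eqref{eq:noise} holds, good experts maximize their indices, and bad experts make balanced selections.
\end{definition}

The definition involves neither probability nor the parameters of the bad experts. We first show that balanced runs rarely visit bad nodes. This implies that the real run is balanced. We then compute the coefficient.

\begin{lemma}\label{lm:sep}
The following hold uniformly over all balanced runs.
\begin{enumerate}
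\item[(a)] $\hat\Delta_{g_k}(n)=o(1)$ for $1\le k\le R+1$.
\item[(b)] After time $O(1)$, bad experts select only bad nodes.
\item[(c)] All but $O(\ell_n)$ of the first $n$ rounds follow the path $g_0,g_1,\dots,g_{R+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every $O(\cdot)$ and $o(\cdot)$ in this proof is uniform over balanced runs. Balance and Fact~\ref{fact:count} give
\begin{equation}\label{eq:up}
B_{k-1}(n)\le L_k\big(\rho\,m_k(n)+1\big),\qquad\text{hence}\qquad B_j(n)=O\big(m_k(n)+1\big)\quad(j<k),
\end{equation}
where the second bound follows by iteration, since $m_j\le B_j$ for $j\ge1$.

Call a most visited node $v$ of layer $k\ge1$ after $n$ rounds its \emph{leader}. The last time $t<n$ at which $v$ was selected satisfies $t\ge T_v(t)\ge n/L_k-1$. If a bad expert made that selection, then $m_k(t)\ge T_v(t)/\rho$. If the good expert made it, then $v$ had bonus $o(1)$. Every bonus in the layer was then at most $1+o(1)$, so $m_k(t)\ge(1-o(1))\alpha_1^{k-1}\ell_t$. In both cases all counts tend to infinity, and \eqref{eq:noise} gives, for every node $u$,
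\begin{equation}\label{eq:avg}
\hat\Delta_u(n)=\big(\text{average of $\Delta_{I_s}$ over the rounds $s\le n$ that visit $u$}\big)+o(1).
\end{equation}

We prove (a) and (b) layer by layer, starting at the arms. In layer $R+1$, (a) follows from \eqref{eq:avg} and (b) is empty. Let $0\le k\le R$, and assume both in layers $k+1,\dots,R+1$. After time $O(1)$, a visit to a bad node $v$ of these layers ends at a bad arm, so $\hat\Delta_v\ge\Delta_2-o(1)$. Call a round a \emph{slip} if some $g_j$ with $j\ge k$ selects a bad node $v$ in it. If this happens at time $t$, the index of $v$ is at least that of $g_{j+1}$. Its bonus is then at least $\Delta_2-o(1)$, and so
\begin{equation}\label{eq:slip}
T_v(t)=O(\ell_t).
\end{equation}
By Fact~\ref{fact:count}, the first $n$ rounds contain $O(\ell_n)$ slips. For $k=0$ this is (c). For $k\ge1$ we continue the induction.

\emph{Part (a) in layer $k$.} Let $t$ be the last time before $n$ at which a slip occurs, if there is one. By \eqref{eq:up} and \eqref{eq:slip}, $B_k(t)=O(\ell_t+1)$. Thus $T_{g_k}(n)\ge t-O(\ell_t+1)$, and $t=O(T_{g_k}(n))$. The number of slips so far is $O(\ell_{t+1})$, which is therefore $o(T_{g_k}(n))$. Every visit to $g_k$ that ends at a bad arm is a slip, so \eqref{eq:avg} gives (a).

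\emph{Part (b) in layer $k$.} Let $t<n$ now be the time of the last selection of the leader of layer $k$. Some node $u$ of this layer has
\[
T_u(t)\ge(n/L_k-1)/\rho\qquad\text{and}\qquad\hat\Delta_u(t)\le o(1).
\]
Indeed, if a bad expert made the selection, take $u=g_k$. Otherwise take the leader, which had bonus $o(1)$ and an index at least that of $g_k$. By \eqref{eq:avg}, a fraction $1-o(1)$ of these $T_u(t)$ visits ended at arm $1$. By the induction hypothesis, all but $O(1)$ of those passed through $g_{k+1}$. For large $n$, \eqref{eq:r1} now gives
\[
T_{g_{k+1}}(n)\ge(1-o(1))\frac{n}{\rho L_k}>\frac{\rho\,n}{L_{k+1}}\ge\rho\,m_{k+1}(n).
\]
Hence no bad expert selects $g_{k+1}$ at time $n$.
\end{proof}

\begin{lemma}\label{lm:real}
There is $M(c)$ such that, if all bad experts have parameters above $M(c)$, the real run is balanced on $E_c$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lm:sep}(c) there is $A$ such that $m_k(n)\le B_k(n)\le A\ell_n$ for all $n\ge0$ and $k\ge1$, in every balanced run. Put $M(c)=A/(1-\rho^{-1/2})^2$.

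Suppose the bad experts have made balanced selections in the first $n$ real rounds. Extend these rounds artificially: good experts maximize their indices, bad experts select least visited nodes, and every arm pays its mean. The sums $Z_v$ no longer change, so \eqref{eq:noise} persists and the extension is a balanced run. Hence the real counts satisfy $m_k(n)\le A\ell_n$.

Consider a bad expert with parameter $\gamma>M(c)$ that selects from layer $k$ at time $n$. If $m_k(n)=0$, it selects an unvisited node. Otherwise, the bonus of a least visited node exceeds that of any $v$ with $T_v(n)>\rho\,m_k(n)$ by at least $(1-\rho^{-1/2})\sqrt{\gamma/A}>1$. Average rewards lie in $[0,1]$, so no such $v$ is selected. In both cases the selection is balanced, and the lemma follows by induction on $n$.
\end{proof}

From now on we consider one balanced run and no longer need uniformity. Write $f\lesssim h$ for $f(n)\le h(n)+o(\ell_n)$. By Lemma~\ref{lm:sep}(a,c), the index that $g_{k-1}$ assigns to $g_k$ tends to $\mu_1$. This has two consequences for a bad node $v$ of layer $k$ and a constant $d>0$.
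\begin{itemize}
\item[(U)] If $\hat\Delta_v\ge d-o(1)$, then $T_v(n)\lesssim\alpha_1^{k-1}\ell_n/d^2$ at the times $n$ when $g_{k-1}$ selects $v$, since the bonus of $v$ must then be at least $d-o(1)$. By Fact~\ref{fact:count}, the number of such selections in the first $n$ rounds obeys the same bound, for all $n$.
\item[(L)] If $\hat\Delta_v\le d+o(1)$, then $T_v(n)\gtrsim\alpha_1^{k-1}\ell_n/d^2$. Indeed, by Lemma~\ref{lm:sep}(c), $g_{k-1}$ last selected $g_k$ at a time $n-O(\ell_n)$, and the bonus of $v$ was then at most $d+o(1)$.
\end{itemize}
Both apply to each arm $l\ge2$ with $d=\Delta_l$.

\begin{lemma}\label{lm:sharp}
In a balanced run, $B_R(n)\lesssim W_2\ell_n/\Delta_2^2$, and bad experts play the arms $1,\dots,i^*-1$ only finitely often.
\end{lemma}

\begin{proof}
Let $i$ be the lowest-numbered arm that bad experts play infinitely often. It exists because all counts tend to infinity. By Lemma~\ref{lm:sep}(b), $i\ge2$, and every late visit to a bad expert $v$ ends at one of the arms $i,\dots,K$. Hence $\Delta_i-o(1)\le\hat\Delta_v\le\Delta_K+o(1)$ by \eqref{eq:avg}.

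For $1\le k\le R$, let $G_k(n)$ count the selections of bad nodes by $g_{k-1}$ in the first $n$ rounds. Lemma~\ref{lm:sep}(b), (U) and (L) give, respectively,
\[
B_k=B_{k-1}+G_k+O(1),\qquad G_k\lesssim w_k\ell_n/\Delta_i^2,\qquad B_k\gtrsim w_k\ell_n/\Delta_K^2 .
\]
Suppose $k\notin\mathcal S_i$. Bad experts eventually use only $L_k-1$ nodes of layer $k$, so the count behind \eqref{eq:up} gives
\[
\rho(L_k-1)m_k\gtrsim B_{k-1}\gtrsim\max_{j<k}B_j\gtrsim\max_{j<k}w_j\ell_n/\Delta_K^2 .
\]
By \eqref{eq:r2}, $\liminf m_k(n)/\ell_n>\alpha_1^{k-1}/\Delta_i^2$, and then (U) forces $G_k=O(1)$. Summing over $k$, with $B_0=0$, we get
\begin{equation}\label{eq:budget}
B_R\lesssim W_i\ell_n/\Delta_i^2 .
\end{equation}
This proves the first claim, since $\mathcal S_i\subseteq\mathcal S_2$ and $\Delta_i\ge\Delta_2$.

At the infinitely many times $n$ when a bad expert plays arm $i$, balance and (L) give $T_l(n)\ge T_i(n)/\rho\gtrsim\alpha\ell_n/(\rho\Delta_i^2)$ for each $l>i$. By (U), $g_R$ made at most $\alpha\ell_n/\Delta_l^2+o(\ell_n)$ of these plays. Bad experts made the rest, so at these times
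\[
B_R\gtrsim\sum_{l>i}\Big(\frac{\alpha}{\rho\Delta_i^2}-\frac{\alpha}{\Delta_l^2}\Big)\ell_n .
\]
By \eqref{eq:r3}, this contradicts \eqref{eq:budget} unless $i\ge i^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c=\sqrt{12V/\delta}$ and $M_\delta=M(c)$. Then $\mathbb P(E_c)\ge1-\delta/3$ by \eqref{eq:prob}, and the real run is balanced on $E_c$. We claim that
\begin{equation}\label{eq:limsup}
\limsup_{n\to\infty}\bar R_n/\ln n\le\Gamma\qquad\text{on }E_c .
\end{equation}

If $i^*=2$, bound the plays made by $g_R$ using (U), and charge $\Delta_K$ for each of the other $B_R(n)$ plays. Lemma~\ref{lm:sharp} gives $\bar R_n\lesssim2\Gamma\ell_n$.

If $i^*>2$, put $q=i^*-1$. Lemma~\ref{lm:sharp} and (U) give $T_l\lesssim\alpha\ell_n/\Delta_l^2$ for $2\le l\le q$. Condition \eqref{eq:istar} is the same for two arms with equal gaps, so $\mu_q>\mu_{i^*}$. Thus every arm $l>q$ eventually has $\hat\mu_l<\hat\mu_q$, after which no UCB expert plays it unless $T_l<T_q$. Hence $T_l\le T_q+O(1)\lesssim\alpha\ell_n/\Delta_q^2$. Summing $\Delta_lT_l$ again gives $\bar R_n\lesssim2\Gamma\ell_n$, which proves \eqref{eq:limsup}.

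By \eqref{eq:limsup}, $\sup_n(\bar R_n-(\Gamma+\varepsilon)\ln n)$ is finite on $E_c$. It is therefore below some constant with probability at least $1-\delta$.

For deterministic arms, $E_1$ always holds, so the threshold $M(1)$ works for every $\delta$. If ties are broken at random, Fatou's lemma carries \eqref{eq:limsup} over to $R_n^*$, because $\bar R_n\le A\ell_n$.
\end{proof}

The bound transfers to the realized regret as follows.

\begin{theorem}\label{thm:realized}
Under the assumptions of Theorem~\ref{thm:main}, for every $\varepsilon>0$ there is $C_{\varepsilon,\delta}$ such that the following hold.
\begin{enumerate}
\item[(a)] With indexing by round, with probability at least $1-\delta$, \eqref{eq:claim} holds for all $n\ge1$.
\item[(b)] With indexing by play, for each $n\ge1$, \eqref{eq:claim} holds with probability at least $1-\delta$. If $\Gamma$ is replaced by $\Gamma+\sqrt{\Gamma/(2\Delta_2)}$, then with probability at least $1-\delta$ it holds for all $n\ge1$.
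\end{enumerate}
\end{theorem}

This is a routine noise estimate that does not involve the hierarchy; see Appendix~\ref{app:realized}.

\section{Conclusion}\label{sc:con}

The regret bound of \cite{gwz} follows from a property that sustains itself. Balanced selections keep the smallest counts logarithmic, and logarithmic counts force a large-parameter UCB to make balanced selections. Unusually large noise can break this cycle permanently, which is why the threshold depends on $\delta$. We have not tried to optimize $M_\delta$, and we leave open its true growth as $\delta\to0$.

\begin{thebibliography}{99}
\bibitem{auer} P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning} 47:235--256, 2002.
\bibitem{azuma} K. Azuma. Weighted sums of certain dependent random variables. \emph{T\^ohoku Math. J.} 19:357--367, 1967.
\bibitem{cm} P.-A. Coquelin and R. Munos. Bandit algorithms for tree search. arXiv:cs/0703062, 2007.
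\bibitem{ck} W. Cowan and M. N. Katehakis. Asymptotic behavior of minimal-exploration allocation policies: almost sure, arbitrarily slow growing regret. arXiv:1505.02865, 2015.
\bibitem{er} P. Erd\H{o}s and A. R\'enyi. On a new law of large numbers. \emph{J. Anal. Math.} 23:103--111, 1970.
\bibitem{fg} L. Fan and P. W. Glynn. The typical behavior of bandit algorithms. arXiv:2210.05660, 2022.
\bibitem{gwz} Q. Guo, S. Wang and J. Zhu. Regret analysis for hierarchical experts bandit problem. arXiv:2208.05622, 2022.
\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58:13--30, 1963.
\bibitem{howard} S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. arXiv:1808.03204, 2018.
\bibitem{uct} L. Kocsis and C. Szepesv\'ari. Bandit based Monte-Carlo planning. In \emph{ECML}, 282--293, 2006.
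\bibitem{lai} T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.} 6:4--22, 1985.
\end{thebibliography}

\appendix

\section{Complete proofs for the remaining theorems}

\subsection{Proof for Theorem \ref{thm:lower}}\label{app:lower}

Here $\Delta_2=\Delta_3=1/2$, so $i^*=2$ and $\Gamma=\beta+2\alpha=816$. Write $g=a_1^1$ and $b=a_2^1$.

\begin{proof}[Proof of (a)]
\emph{A lucky start.} Take $n_0\equiv3\pmod 6$, large in terms of $\gamma$, and put $N=2n_0$. With positive probability, arm $1$ pays $0$ whenever it is played in rounds $1,\dots,n_0$, and pays $1$ whenever it is played in rounds $n_0+1,\dots,N$. Condition on this event.

In the first $n_0$ rounds each layer is visited cyclically, so round $n_0+1$ visits $b$ and arm $1$. We claim that all further rounds up to $N$ do the same. After $s\ge1$ such rounds, either of these two nodes has average $s/(T+s)$, where $T\ge n_0/3$ is its count at time $n_0$. Its rivals have average $0$ and count at least $T$. Their advantage in bonus is at most
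\[
\sqrt{\gamma\ell_N}\Big(\frac1{\sqrt T}-\frac1{\sqrt{T+s}}\Big)\le\sqrt{\frac{\gamma\ell_N}{T}}\cdot\frac{s}{T+s}<\frac{s}{T+s},
\]
which proves the claim. At time $N$, therefore, $b$ and arm $1$ have counts at least $N/2$ and averages at least $1/2$, while $g$ has average $0$.

\emph{The bad expert stays popular.} Apply the argument for \eqref{eq:prob}, with $c=5$, to the rounds after $N$ and the three nodes $g$, $b$ and arm $1$. Note that $\ln(5n)\le4\ell_n$ for $n\ge N$. With conditional probability at least $1/2$, the noise from these rounds then shifts each of the three averages $\hat\mu_v(n)$ by at most $2r_v$ for all $n\ge N$, where $r_v=\sqrt{\ell_n/T_v(n)}$. Assume that this happens.

From time $N$ on, both experts give arm $1$ an index of at least $1/2$. An arm $l\in\{2,3\}$ is thus played at a time $n\ge N$ only if $T_l(n)\le4\gamma\ell_n$. By Fact~\ref{fact:count}, the gaps of the arms played in rounds $N+1,\dots,n$ sum to at most $4\gamma\ell_n+1\le5\gamma\ell_n$. The top strategy uses the bonus $4r_v$, so its indices satisfy
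\[
U_b\ge\tfrac12+2r_b-5\gamma r_b^2,\qquad U_g\le\tfrac12+6r_g .
\]
We show by induction that $T_b(n)\ge n/50$ for all $n\ge N$. This holds at $N$. If it holds at $n$, then $5\gamma r_b\le1$ because $N$ is large, so $U_b\ge\frac12+r_b$. If $T_b(n)<n/37$, then $r_b>6r_g$ and $b$ is selected. Otherwise $T_b(n)\ge n/37\ge(n+1)/50$ already. In both cases the bound holds at $n+1$.

\emph{The regret.} Arms $2$ and $3$ are played $O(\ell_n)$ times. So for large $n$, expert $b$ plays arm $1$ at some time $t\in[n/100,n)$. The index of arm $1$ is then $1/2+o(1)$, which forces $T_2(t),T_3(t)\ge(4\gamma-o(1))\ell_t$. Thus, on an event of positive probability,
\[
n-T_1(n)\ge(4\gamma-o(1))\ln n\qquad\text{and}\qquad\bar R_n\ge(2\gamma-o(1))\ln n .
\]
On this event and for large $n$, $\tilde R_n^*$ is at least a sum of $h=\lfloor3\gamma\ln n\rfloor$ of the variables $X_{1,s}$. With indexing by play, take $n-h<s\le n$. With indexing by round, take the first $h$ rounds $s$ with $I_s\ne1$. Unconditionally, these are independent fair bits in either case, so their sum exceeds $\gamma\ln n$ with probability tending to $1$.
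\end{proof}

\begin{proof}[Proof of (b)]
Almost surely the average reward of arm $1$ tends to $1/2$ as its count grows. If $T_1(n)\ge n/2$, then arm $1$ was last played at a time $t\ge T_1(t)\ge n/2-1$, with index $1/2+o(1)$. Both experts have parameter at least $400$, so $T_2(t),T_3(t)\ge(1600-o(1))\ell_t$. Hence, whether or not $T_1(n)\ge n/2$, we have $n-T_1(n)\ge1599\ln n$ for all large $n$, almost surely. Also,
\[
\tilde R_n^*=\sum_{s=T_1(n)+1}^nX_{1,s}.
\]

Let $h$ be a multiple of $80$, and let $\theta=41/80$. A Binomial$(h,\theta)$ variable equals its mode $\theta h$ with probability at least $1/(h+1)$. So $h$ fair bits have sum $\theta h$ with probability at least $e^{-hD}/(h+1)$, where
\[
D=\theta\ln(2\theta)+(1-\theta)\ln(2-2\theta)\le(2\theta-1)^2=1/1600 .
\]
Put $n_h=\lceil e^{h/1599}\rceil$. The interval $(n_h,2n_h]$ contains $\lfloor n_h/h\rfloor$ disjoint blocks of length $h$. The probability that the $X_{1,s}$ sum to $\theta h$ on none of them is at most $\exp(-\lfloor n_h/h\rfloor e^{-h/1600}/(h+1))$, which is summable in $h$. Almost surely, then, such a block exists for all large $h$. Its right endpoint $n$ satisfies $(1599-o(1))\ln n\le h\le1599\ln n$. Therefore $\tilde R_n^*\ge\theta h\ge(1599\,\theta-o(1))\ln n$, and $1599\,\theta>819$.
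\end{proof}

\subsection{Proof for Theorem \ref{thm:realized}}\label{app:realized}

\begin{proof}
Work on the event $E_c$ from the proof of Theorem~\ref{thm:main}, which has probability at least $1-\delta/3$. Put $x_0=\sqrt{\Gamma/(2\Delta_2)}+\varepsilon/2$, and fix $\kappa$ with $\Gamma/\Delta_2<\kappa<2x_0^2$. By \eqref{eq:limsup}, $n-T_1(n)\le\bar R_n/\Delta_2\le\kappa\ln n$ for large $n$. By the strong law, arm $1$ attains the maximum in $\tilde R_n^*$ for large $n$, almost surely. Using \eqref{eq:noise}, we get
\[
\tilde R_n^*=\bar R_n+Y_n-\sum_{l=2}^KZ_l(n)\le(\Gamma+o(1))\ln n+Y_n ,
\]
where $Y_n$ is the sum of $X_{1,s}-\mu_1$ over the $n-T_1(n)$ values $s\le n$ for which $X_{1,s}$ has not been observed by time $n$.

(a) With indexing by round, these values are the rounds with $I_s\ne1$, and $I_s$ is chosen independently of $X_{1,s}$. The argument for \eqref{eq:prob} shows that $Y_n$ almost surely obeys a bound of the form \eqref{eq:noise}, with count $n-T_1(n)$ and some finite constant. Thus $Y_n=o(\ln n)$, and we finish as in Theorem~\ref{thm:main}.

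(b) With indexing by play, for large $n$,
\[
Y_n\le Y_n^*:=\max_{0\le h\le\kappa\ln n}\ \sum_{s=n-h+1}^n(X_{1,s}-\mu_1).
\]
So for some fixed $N$, with probability at least $1-2\delta/3$, we have $\tilde R_n^*\le(\Gamma+\varepsilon/2)\ln n+Y_n^*$ for all $n\ge N$. Fact~\ref{fact:hoe}, applied to $X_{1,n},X_{1,n-1},\dots$, gives
\[
\mathbb P(Y_n^*\ge x\ln n)\le2n^{-2x^2/\kappa}.
\]
Enlarge $N$ so that for $x=\varepsilon/2$ the right side is at most $\delta/3$ for each $n\ge N$, and for $x=x_0$ its sum over $n\ge N$ is at most $\delta/3$. Since $\tilde R_n^*\le n$ always holds, both claims follow with $C_{\varepsilon,\delta}=N$.
\end{proof}

\end{document}
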